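# A Short Proof That Projected Utility Is Optimal in the Selector-Actor Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In van Merwijk's (2019) model of *inner alignment*, a learning algorithm (the *selector*) chooses the utility function of an AI agent (the *actor*). His main theorem gives conditions under which the selector can do no better than to project its own utility onto the *proxy variables* that the actor controls. I give a short proof of the full theorem. Once each action is named after the proxy value it produces, the actor faces the same decision problem at every signal. Its choice is therefore independent of the state, and one inequality finishes the proof. The actor's problem never has to be solved for a competing utility function. The same argument covers actors that do not maximize expected utility, and it identifies exactly how much ignorance the theorem requires.

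# 1 Introduction

A trained AI agent may pursue an objective different from the one used to train it (Hubinger, van Merwijk, Mikulik, Skalse & Garrabrant, 2019). This can happen even when training works perfectly. Suppose a self-driving car understands how its pedals affect its speed, but not how its speed affects accidents. The goal "avoid accidents" gives it no guidance, so the learning algorithm does better to give it a goal about speed.

Theorem 1 of van Merwijk (2019) says which goal to give: score each speed by the expected utility that the learning algorithm assigns to it. It is easy to see what this goal achieves. The substance of the theorem is that no other goal achieves more, even though the best speed may depend on what the car sees. This paper gives a simpler proof of that fact.

Section 2 describes earlier work and the idea of the proof. Section 3 sets up the model, section 4 gives two examples, section 5 states the theorem, and section 6 concludes. The complete proof is the two paragraphs of appendix A, which use no outside result. Appendix B contains an extension.

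# 2 The Main Idea

## 2.1 Existing work: Solving the Actor's Problem

That a designer may want to give an agent a goal other than its own is familiar from the evolution of preferences (Samuelson & Swinkels, 2006; Rayo & Robson, 2013) and from reward design (Sorg, Singh & Lewis, 2010). For the theorem considered here, the only earlier proof I know of is the original one. It computes the selector's payoff from an arbitrary utility function, in three steps:

1. Replace the utility function by an equivalent one that depends only on the proxies.
2. Show that the image of its set of optimal actions is the same set of proxy values at every signal.
3. Compute the distribution of the chosen proxy value, and rearrange a sum over signals and proxy values into an average over that set.

It then maximizes this average over all subsets of attainable proxy values.

## 2.2 Renaming the Actions: One Problem at Every Signal

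To bound the selector's payoff, we only need to know that the proxy value chosen by the actor is independent of the state. This can be seen before any optimization takes place. After renaming, the actor has the same options and the same beliefs about them at every signal, so it chooses in the same way whatever it wants.

The picture of an actor that in effect chooses a proxy value, always in the same way, is van Merwijk's. It appears in the intuition preceding his theorem, and his third step obtains independence from the explicit distribution. My contribution is to obtain independence directly from a change of variables. This removes the auxiliary utility function, the identity between sets of maximizers, the computation of the distribution, and the optimization over subsets.

Two related ideas occur elsewhere. Discarding an observation that is irrelevant to a decision is standard for influence diagrams (Lauritzen & Nilsson, 2001; Everitt, Ortega, Barnes & Legg, 2019). Bounding a principal's payoff by that of a state-independent lottery is used in delegation theory, for example by McGovern, Napp & Zheng (2026, proof of proposition 1).

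# 3 The Model

The model and its assumptions are those of van Merwijk (2019), in slightly lighter notation.

## 3.1 The basic model

The sets $\Omega$, $\Theta$, $A$ and $O$ of states, signals, actions and outcomes are finite, and $\Omega$ carries a prior $\mathbb P$. The state determines a signal $\theta$ and an outcome function $f\colon A\to O$. The prior information of the selector and of the actor consists of events $I_S,I_A\subseteq\Omega$. Conditioning on $t\in\Theta$ means conditioning on $\theta=t$.

> **Stage 1.** The selector, whose own utility is $U_S\colon O\to\mathbb R$, picks any $U\colon O\to\mathbb R$. Its payoff is
> $$W(U)=\mathbb E[U_S(f(\pi_U(\theta)))\mid I_S].$$
>
> **Stage 2.** The actor picks $\pi_U$ among the policies $\pi\colon\Theta\to A$ that maximize $\mathbb E[U(f(\pi(\theta)))\mid I_A]$.

A utility function is *optimal* if it maximizes $W$. The expectation defining $W$ includes the following randomization.

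**Assumption 1.** *The policy $\pi_U$ is a uniform draw from the actor's optimal policies, independent of the state.*

## 3.2 Informational assumptions

The selector has data about a set of signals $\Theta_S\subseteq\Theta$. At any other signal, the original model takes the selector's distribution of $(f,\pi_U(\theta))$ to be the same for all $U$, so these signals only add a constant to $W$. They are discarded throughout that paper, and I adopt the same convention for every expectation given $I_S$.

**Assumption 2.** $\mathbb P[\theta\in\Theta_S\mid I_S]=1$.

On the remaining signals, the actor's information adds nothing to the selector's.

**Assumption 3.** *For each $t\in\Theta_S$, the distributions of $f$ given $I_S,t$ and given $I_S,I_A,t$ are defined and equal.*

## 3.3 Causal models

Outcomes are pairs in $O=X\times Y$, where $x$ lists the proxy variables and $y$ lists all the others. We say that $Y$ *does not depend directly on the action* if

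$$f(a)=\big(f_X(a),\,g(f_X(a))\big)$$

for functions $f_X\colon A\to X$ and $g\colon X\to Y$ determined by the state. The function $g$ is written $\tilde f_Y$ in the original. The selector may believe it to be correlated with the signal.

# 4 Toy Example Problems

These examples are not used in the proof. The first shows the argument in a small case.

**Example 1.** Let $A=X=Y=\Theta=\Theta_S=\{-1,1\}$. The state is a pair of independent signs $(\theta,\varepsilon)$, with $\mathbb P[\theta=1]=3/5$ and $\varepsilon$ uniform. Let $f_X(a)=\theta a$, $g(x)=\varepsilon\theta x$ and $U_S(x,y)=y$. The selector knows that $\varepsilon=1$, while $I_A=\Omega$.

*Solution.* The selector would like $x=\theta$, which pays $1$. But at either signal the actor has the same two options: $x=1$ with $y$ uniform, or $x=-1$ with $y$ uniform. Its choice $\xi$ of proxy value is therefore independent of $\theta$, and $W(U)=\mathbb E[\theta]\,\mathbb E[\xi]\le 1/5$ for every $U$. The projected utility $\mathbb E[g(x)\mid I_S]=x/5$ attains this bound. □

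The second shows why the renaming has to be one-to-one.

**Example 2.** Add to example 1 a third action that duplicates $a=1$.

*Solution.* The projected utility still pays $1/5$. A constant utility makes the actor randomize over all three actions, which gives $x=\theta$ with probability $2/3$ and pays $1/3$. So projection is no longer optimal. □

# 5 Results

## 5.1 Main result: Optimality of the projection

**Definition 1** (Perfect ignorance)**.** *The actor is perfectly ignorant about $Y$ if the $Y$-component of $f(a)$, given $I_A,t$, has the same distribution $q$ for all $a\in A$ and $t\in\Theta_S$.*

**Definition 2** (Perfect information)**.** *The actor has perfect information about $X$ if for each $t\in\Theta_S$ there is a function $\varphi_t\colon A\to X$ with $\mathbb P[f_X=\varphi_t\mid I_A,t]=1$.*

**Definition 3** (Uniform control)**.** *Such an actor has uniform control over $X$ if the functions $\varphi_t$ are all bijections from $A$ onto one set $X_C\subseteq X$.*

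**Intuition** (for theorem 1)**.** The signal tells the actor which action produces which proxy value, and nothing else that it can use. So any utility function amounts to a lottery over proxy values that could have been drawn in advance. No such lottery beats the best single value.

**Theorem 1** (van Merwijk, 2019)**.** *Suppose that $Y$ does not depend directly on the action, that the actor is perfectly ignorant about $Y$, and that it has perfect information about and uniform control over $X$. Put*

$$v(x)=\mathbb E[U_S(x,g(x))\mid I_S].$$

*Then $U^*(x,y)=v(x)$ is optimal among all utility functions $U\colon X\times Y\to\mathbb R$.*

The proof is in appendix A.

**Remark.** The proof also gives the selector's optimal payoff, $\max_{x\in X_C}v(x)$. As example 1 shows, this may be less than the selector could earn by choosing the policy itself.

# 6 Conclusion

The projection theorem rests on one symmetry: up to the names of its actions, the actor's problem is the same at every signal. Using this symmetry directly makes it unnecessary to work out how the actor responds to each utility function. It also shows that the selector's loss comes from the actor's beliefs. Appendix B confirms that no other rule for choosing on the basis of those beliefs can reduce it.

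# 7 Appendix

# Appendix A: Proof of the Main Result

**Theorem 1** (restated)**.** *Under the hypotheses in section 5.1, $W(U)\le W(U^*)$ for every $U$.*

*Proof.* At each signal $t\in\Theta_S$, rename action $a$ as $\varphi_t(a)$. By uniform control, the action set is now $X_C$ at every such signal. Action $x$ has outcome $(x,g(x))$ almost surely given $I_A,t$, hence given $I_S,I_A,t$, and hence, by assumption 3, given $I_S,t$.

Fix $U$. The actor's objective is a sum with one term per signal, so its optimal policies form a product set, and by assumption 1 it chooses uniformly among the best actions at the signal it sees. By perfect ignorance, it regards action $x$ as the lottery "$(x,y)$ with $y\sim q$" at every $t\in\Theta_S$. Given $I_S$, it thus applies the same rule to the same problem in every state, so its choice $\xi\in X_C$ is independent of the state. Averaging over the state first gives

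$$W(U)=\mathbb E[U_S(\xi,g(\xi))\mid I_S]=\mathbb E[v(\xi)\mid I_S]\le\max_{x\in X_C}v(x).\tag{1}$$

For $U=U^*$ the actor values action $x$ at $v(x)$, so $\xi$ maximizes $v$ over $X_C$ and equality holds. □

# Appendix B: Extensions

Appendix B of van Merwijk (2019) proposes letting the selector choose algorithms that do not maximize expected utility. The bound (1) never evaluates $U$, so it applies to many such algorithms. It also uses less than perfect ignorance.

Keep the hypotheses of theorem 1 other than perfect ignorance, and rename the actions as above. Let $q_{t,x}$ be the distribution of $g(x)$ given $I_A,t$. The actor's *menu* at $t$ is the set of lotteries $\{\delta_x\otimes q_{t,x}:x\in X_C\}$, with one distinct lottery for each action.

A *random choice rule* assigns to each finite nonempty set of lotteries a probability distribution on that set (Gul & Pesendorfer, 2006). An actor following such a rule applies it to its menu, using fresh randomness, and takes the corresponding action. Examples include logit choice, satisficing and worst-case optimization.

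Fix the actor's information and $\Theta_S$. Call any pair $(U_S,I_S)$ satisfying assumptions 2 and 3 a *selector*.

**Proposition 1.** *If $|A|\ge2$, the following are equivalent.*

1. *For each $x\in X_C$, the distribution $q_{t,x}$ is the same for all $t\in\Theta_S$.*
2. *For every selector, $U^*$ pays at least as much as every random choice rule.*
3. *For every selector, $U^*$ is an optimal utility function.*

*Proof.* $1\Rightarrow2$. The menu is the same at every signal, so under any rule the choice $\xi$ is independent of the state given $I_S$. Hence (1) applies, and $U^*$ attains the bound as before.

$2\Rightarrow3$. Maximizing expected $U$ with uniform tie-breaking is a random choice rule.

$3\Rightarrow1$. If statement 1 fails, there are $s,t\in\Theta_S$, $x_0\in X_C$, $y_0\in Y$ and $c\in\mathbb R$ with $q_{s,x_0}(y_0)<c<q_{t,x_0}(y_0)$. Consider the selector

$$I_S=I_A\cap\{\theta\in\Theta_S\},\qquad U_S(x,y)=\mathbf 1[x=x_0]\,\big(\mathbf 1[y=y_0]-c\big).$$

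Given the signal, both players assign expected $U_S$ equal to $D=q_{\theta,x_0}(y_0)-c$ to action $x_0$, and $0$ to every other action. Thus $W(U_S)=\mathbb E[\max(D,0)\mid I_S]$.

Since $U^*$ depends only on $x$, the choice it induces is still independent of the state, so $W(U^*)=\max_{X_C}v=\max(\mathbb E[D\mid I_S],0)$. Given $I_S$, the variable $D$ takes both signs with positive probability. Therefore $W(U_S)>W(U^*)$, and statement 3 fails. □

**Remark.** Perfect ignorance is the special case $q_{t,x}=q$. By proposition 1, the actor may believe anything about how the proxies affect $Y$, as long as the signal does not change that belief.
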